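# Nearly Optimal Embeddings in Dimension Logarithmic in the Hadwiger Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite dual of Fiedler's absolute algebraic connectivity asks for an embedding of a connected graph that has maximum variance subject to bounds on the edge lengths. Göring, Helmberg and Wappler proved that the optimum is attained in dimension tree-width plus one. We show that a fraction $1-\varepsilon$ of the optimum, $0<\varepsilon\le\frac12$, is already attained in dimension $O(\varepsilon^{-2}\log(1/\varepsilon)\log(h/\varepsilon))$, where $h$ is the order of a largest complete minor. This holds for arbitrary node weights and edge lengths. Thus, at the price of a fixed relative error, the tree-width may be replaced by the Hadwiger number and the linear dependence by a logarithmic one. Conversely, if $\varepsilon\le 10^{-3}$ and $h\ge\varepsilon^{-140}$, every connected graph with Hadwiger number $h$ has weights and lengths that require dimension $\Omega(\varepsilon^{-2}\log h)$. In this range the bound is tight up to a factor $O(\log(1/\varepsilon))$.

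**Keywords:** spectral graph theory, semidefinite programming, embedding, dimension reduction, graph minors, tree-width

**MSC 2020:** 05C50; 90C22, 05C83, 68R12

## 1 Introduction

Let $G=(N,E)$ be a connected graph on $n\ge2$ nodes. Its *absolute algebraic connectivity* $\hat a(G)$, due to Fiedler [10], is the largest value that the second smallest Laplace eigenvalue can take under nonnegative edge weights of total weight $|E|$. Göring, Helmberg and Wappler [11] showed that $|E|/\hat a(G)$ is the optimal value of a geometric problem: place the nodes in Euclidean space, with adjacent nodes at distance at most one, so as to maximize the sum of the squared distances to the barycenter. Sun, Boyd, Xiao and Diaconis [22] reached the same problem from the fastest mixing Markov process and related it to maximum variance unfolding, where solutions of small dimension are wanted.

By an analysis of separators, it is proved in [11, Th. 5] that some optimal embedding has dimension at most $tw(G)+1$, where $tw(G)$ is the tree-width. The authors suggest that methods based on minors might give much better bounds. In [12] they extend their theorem to node weights and edge lengths and introduce the minor monotone *rotational dimension*.

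If a relative error $\varepsilon$ in the objective is allowed, the Johnson–Lindenstrauss lemma [13] gives dimension $O(\varepsilon^{-2}\log n)$, see Farhadi, Louis and Tetali [8]. For graphs without a $K_h$ minor, padded decompositions give one-dimensional embeddings that retain a fraction $\Omega(1/\log^2h)$ of the optimum. This follows from Biswal, Lee and Rao [4] together with Conroy and Filtser [6], and is used by Spalding-Jamieson [21].

We prove that, for each fixed $\varepsilon>0$, dimension $O(\log h(G))$ suffices to retain a fraction $1-\varepsilon$ of the optimum (Th. 1). Here $h(G)$ is the *Hadwiger number*, the largest $h$ such that $K_h$ is a minor of $G$. Since $h(G)\le tw(G)+1\le n$, the dimension is at most logarithmic in the tree-width. It is also bounded on every proper minor closed class, although such a class may have unbounded tree-width. For small fixed $\varepsilon$, the order $\log h(G)$ is correct for every graph if weights and lengths are chosen in the worst way (Cor. 5). As a consequence of the upper bound, the loss in dimension one drops from $O(\log^2h)$ to $O(\log h)$ (Cor. 6).

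These results concern nearly optimal embeddings. For exactly optimal ones a logarithmic bound is false (Ex. 7), and we do not improve the bound of [11] in that case.

The proof retains two operations from [11]: collapsing all superfluous directions into one, and rotating the separated parts of the graph until they balance. In [11] the span of the separator is kept intact, which costs one dimension per separator node. The main work here is to compress this span to logarithmic dimension while controlling all other nodes and their barycenter.

Section 2 states the results. Section 3 constructs a substitute for a small separator in graphs with an excluded minor, and Section 4 carries out the compression. Section 5 combines the two, and Section 6 proves the lower bound.

We write $\|\cdot\|$ for the Euclidean norm and $A\succeq B$ if $A-B$ is positive semidefinite. The letters $C$ and $c$ denote positive absolute constants that may change from one occurrence to the next. We will repeatedly use the identity

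$$\|r\xi-r'\xi'\|^2=(r-r')^2+rr'\|\xi-\xi'\|^2\qquad(r,r'\ge0,\ \|\xi\|=\|\xi'\|=1).\tag{1}$$

## 2 Nearly Optimal Embeddings and Main Results

In this section $G$ is connected and $n\ge 2$. For node weights $s\in\mathbb R^N_+\setminus\{0\}$, edge lengths $l\in\mathbb R_+^E$ and a dimension $d$, consider

$$\begin{array}{rll}
\operatorname{opt}_d=\max&\sum_{i\in N}s_i\|v_i\|^2\\
\text{s.t.}&\sum_{i\in N}s_iv_i=0,\\
&\|v_i-v_j\|\le l_{ij}&\text{for }ij\in E,\\
&v_i\in\mathbb R^d&\text{for }i\in N.
\end{array}\tag{2}$$

The optimum without restriction on the dimension is $\operatorname{opt}=\operatorname{opt}_n$. For unit weights and lengths it equals $|E|/\hat a(G)$. The tree-width theorem of [11, 12] says that $\operatorname{opt}_d=\operatorname{opt}$ for $d\ge tw(G)+1$. Our main result is the following.

**Theorem 1 (Minor Bound)** *There is an absolute constant $C$ such that for every connected graph $G$, all weights $s$ and lengths $l$, and $0<\varepsilon\le\frac12$, we have $\operatorname{opt}_d\ge(1-\varepsilon)\operatorname{opt}$ whenever*

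$$d\ \ge\ C\,\varepsilon^{-2}\,\ln\frac1\varepsilon\,\ln\frac{h(G)}{\varepsilon}.\tag{3}$$

It follows from a statement about arbitrary embeddings, in which every node keeps its distance to the origin exactly.

**Theorem 2 (Flattening)** *Let $v_i\in\mathbb R^n$ $(i\in N)$ satisfy $\sum_i s_iv_i=0$, let $0<\varepsilon\le\frac12$, and let $d$ satisfy (3) with a sufficiently large absolute constant $C$. There are $v_i'\in\mathbb R^d$ with*

(i) $\|v'_i\|=\|v_i\|$ *for* $i\in N$,

(ii) $\|v_i'-v_j'\|\le(1+\varepsilon)\|v_i-v_j\|$ *for* $ij\in E$,

(iii) $\|\sum_is_iv_i'\|\le\sqrt\varepsilon\,\sum_is_i\|v_i\|$.

The term $\varepsilon^{-2}\ln h$ is needed even in the unweighted problem. This does not follow directly from the optimality of the Johnson–Lindenstrauss lemma [15], because solutions of (2) need not preserve distances.

**Theorem 3 (Lower Bound)** *There is an absolute constant $c>0$ such that for $0<\varepsilon\le10^{-3}$ and $h\ge\varepsilon^{-140}$ some connected graph $H$ on at most $h$ nodes, with unit weights and lengths, satisfies $\operatorname{opt}_d<(1-\varepsilon)\operatorname{opt}$ for all $d\le c\,\varepsilon^{-2}\ln h$.*

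The two bounds are conveniently compared through an approximate version of the parameter of [12].

**Definition 4** *The* $\varepsilon$-rotational dimension $\operatorname{rd}_\varepsilon(G)$ *is the least $d$ such that $\operatorname{opt}_d\ge(1-\varepsilon)\operatorname{opt}$ for all $s$ and $l$.*

**Corollary 5** *If $0<\varepsilon\le10^{-3}$ and $h(G)\ge\varepsilon^{-140}$, then*

$$c\,\varepsilon^{-2}\ln h(G)\ \le\ \operatorname{rd}_\varepsilon(G)\ \le\ C\,\varepsilon^{-2}\ln(1/\varepsilon)\ln h(G).$$

*For each fixed $0<\varepsilon\le10^{-3}$ we have $\operatorname{rd}_\varepsilon(G)=\Theta(\ln h(G))$ on the class of all connected graphs with $n\ge2$.*

**Proof.** The upper bounds follow from Th. 1. For the lower bound take $H$ from Th. 3 with $h=h(G)$. Partition $N$ into connected, pairwise adjacent sets, one for each node of $H$. Give each set total weight one and its inner edges length zero. An edge between two sets receives the distance in $H$ of the corresponding nodes as its length. Then (2) is equivalent to the unweighted problem on $H$. For the last statement, the graphs with $h(G)<\varepsilon^{-140}$ are covered by $\operatorname{rd}_\varepsilon(G)\ge1$. ■

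We do not know whether the factor $\ln(1/\varepsilon)$ can be removed.

Up to normalization, $\operatorname{opt}_1$ is the spread constant of Alon, Boppana and Spencer [2].

**Corollary 6** *For all $s$ and $l$ we have $\operatorname{opt}\le C\ln h(G)\cdot\operatorname{opt}_1$.*

**Proof.** Apply Th. 1 with $\varepsilon=\frac12$ and keep the coordinate that contributes most to the objective. ■

This has a consequence for the vertex expansion $\psi(G)$. Let $\gamma^{(d)}$ be the minimum of $\sum_iy_i/\sum_i\|v_i\|^2$ over $y\ge0$ and $v_i\in\mathbb R^d$, not all zero, with $\sum_i v_i=0$ and $\|v_i-v_j\|^2\le y_i+y_j$ for $ij\in E$. Olesker-Taylor and Zanetti [19] proved $\psi(G)^2\le C\gamma^{(1)}$. Cor. 6 with $l_{ij}=\sqrt{y_i+y_j}$ now yields $\psi(G)^2\le C\ln h(G)\,\gamma^{(n)}$. In terms of $h(G)$, the factor given by [21, Th. 1.3] is $\ln^2h(G)$.

**Example 7 (Complete Graphs)** *For unit weights and lengths, the only optimal embedding of $K_n$ is the regular simplex of dimension $n-1=h(K_n)-1$, see [11, Ex. 7]. Hence a positive $\varepsilon$ is necessary for any bound that is sublinear in $h(G)$ or in $tw(G)$.*

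## 3 Separators Consisting of Few Balls

Graphs with an excluded minor need not have small separators. We show that deleting a few small balls nevertheless leaves most pairs of nodes far apart. Statements of this kind for deleting nodes are familiar from the theory of sparse graphs [18].

In this section $G$ is any graph with $h(G)\le h$ and positive edge lengths $\ell_{ij}$. We fix a probability vector $p\in\mathbb R^N_+$ and $0<\eta\le1$. By $B(i,r)$ and $B(Z,r)$ we denote the sets of nodes at path distance at most $r$ from a node $i$ and from a set $Z$. Paths are oriented and may consist of a single node. We use two known results, with absolute constants $c_0$ and $c_1$.

**(T)** Every graph of average degree at least $c_0k^2$ contains a subdivision of $K_k$ (Bollobás and Thomason [5]).

**(P)** For every $R>0$ there is a random partition of $N$ such that any two nodes in the same class have distance at most $R$ in $G$, and such that for all $i\in N$ and $\rho>0$ the ball $B(i,\rho)$ meets more than one class with probability at most $c_1h\rho/R$ (Abraham et al. [1, Th. 3], improving on Klein, Plotkin and Rao [14]).

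Put
$$\tau=\lceil(c_0(h+1)^4+2)/\eta\rceil,\qquad \gamma=\tau^{-4}.$$
The first observation adapts the crossing argument of Biswal, Lee and Rao [4].

**Observation 8 (Crossing Paths)** *Let $\mu$ be a probability distribution on the paths of $G$ that gives probability at most $p_ip_j/\eta$ to the set of paths from $i$ to $j$, for all $i,j\in N$. Then two independent paths drawn from $\mu$ share a node with probability at least $\gamma$.*

**Proof.** Suppose not. Draw nodes $i_1,\dots,i_\tau$ independently from $p$. Given these nodes, treat the pairs $a<b$ independently: for each path $Q$ from $i_a$ to $i_b$, create an edge $ab$ labeled $Q$ with probability $\eta\mu(Q)/(p_{i_a}p_{i_b})$. These alternatives are mutually exclusive, and with the remaining probability no edge is created.

Unconditionally, the edge $ab$ is present with label $Q$ with probability $\eta\mu(Q)$, and disjoint pairs of indices are independent. So the expected number of edges is $\eta\binom\tau2$, and the expected number of pairs of disjoint edges with intersecting labels is at most $\tau^4\gamma=1$. Delete one edge from each such pair. For some outcome this leaves a graph of average degree at least $\eta\tau-2\ge c_0(h+1)^4$ in which disjoint edges have disjoint labels.

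By (T) this graph contains a subdivision of $K_{(h+1)^2}$. It therefore contains a subdivision of $K_{h+1}$ in which every edge is replaced by a path with at least three edges. For a branch node $a$, let $V_a\subseteq N$ be the union of the labels of the edges of the subdivision at $a$. For two branch nodes $a,b$, let $V_{ab}$ be the union of the labels on the path replacing $ab$, omitting its first and last edge.

All these sets are connected in $G$. The $V_a$ are pairwise disjoint, and so are the $V_{ab}$. Moreover, $V_{ab}$ meets $V_a$ and $V_b$ but no other $V_c$. Hence $G$ has a $K_{h+1}$ minor, a contradiction. ■

**Lemma 9** *Let $R>0$ and $r=\lfloor4R/\eta\rfloor+1$. There is a set $Z\subseteq N$ with $|Z|\le6r^2\tau^8$ such that, for $S=B(Z,\eta)$,*

$$\sum\{p_ip_j:\ i,j\in N\setminus S,\ \operatorname{dist}_{G-S}(i,j)\le R\}\le\eta.\tag{4}$$

**Proof.** Call a path *short* if its length is at most $R$. Grouping its nodes by their position along the path shows that a short path is covered by at most $r$ balls of radius $\eta/4$ centered at nodes of the path. All balls in this proof are taken in $G$.

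Start with $Z=\emptyset$, and perform the following round for $m=1,2,\dots$ as long as (4) fails. Draw $(i,j)$ from $p\times p$, conditioned on being one of the pairs in (4), and take a short path from $i$ to $j$ in $G-S$. The resulting distribution $\mu_m$ satisfies the hypothesis of Obs. 8. Call a node $z$ *heavy* if a path drawn from $\mu_m$ meets $B(z,\eta/4)$ with probability at least $\gamma/(2r)$. Add to $Z$ a maximal set $Z_m$ of heavy nodes with pairwise distances greater than $\eta$, and update $S$.

A ball of radius $\eta/4$ meets at most one of the balls $B(z,\eta/4)$, $z\in Z_m$. So a short path meets at most $r$ of them, and therefore $|Z_m|\le2r^2/\gamma$.

By maximality of $Z_m$, all heavy nodes belong to $S$ after the round. Thus any path used in a later round is covered by at most $r$ balls of radius $\eta/4$ whose centers are not heavy for $\mu_m$. It meets a path drawn from $\mu_m$ with probability at most $\gamma/2$.

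If there were $M=3/\gamma$ rounds, two independent paths from $\frac1M\sum_{m\le M}\mu_m$ would meet with probability at most $1/M+\gamma/2<\gamma$. This contradicts Obs. 8. So the process stops with $|Z|\le6r^2/\gamma^2$. ■

In [11] the components left by a separator are rotated rigidly. Here $G-S$ may be connected, so we let the angle of rotation vary slowly. The use of random signs on the classes of a padded partition goes back to Rao [20].

**Observation 10 (Balancing by Rotation)** *Let $S$ satisfy (4) for $R=c_1\pi h\eta^{-3/2}$, and let $u\in[0,1]^N$ vanish on $S$. There are angles $\varphi_i$ $(i\in N)$ with $|\varphi_i-\varphi_j|\le\sqrt\eta\,\ell_{ij}$ for all edges $ij$ of $G-S$ and*

$$\Big\|\sum_{i\in N}p_iu_i(\cos\varphi_i,\sin\varphi_i)\Big\|\le\eta+\sqrt\eta.$$

**Proof.** Apply (P) to $G-S$ and put $\rho=\pi/\sqrt\eta$. Give each class $V$ an independent random sign $\chi_V$. For $i\in V$ let $d_i\in(0,\infty]$ be the distance in $G-S$ from $i$ to the nodes outside $V$, and set
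$$\varphi_i=\chi_V\,\tfrac\pi2\min\{1,d_i/\rho\}.$$
On $S$ put $\varphi_i=0$. Along an edge $ij$ inside a class, $\min\{\rho,d_i\}$ changes by at most $\ell_{ij}$. For an edge between two classes we have $d_i,d_j\le\ell_{ij}$. In both cases $|\varphi_i-\varphi_j|\le\pi\ell_{ij}/\rho=\sqrt\eta\,\ell_{ij}$.

The nodes with $d_i<\rho$ have expected $p$-weight at most $c_1h\rho/R=\eta$. The other nodes contribute $(0,\sum_V\chi_Vm_V)$ to the sum, where $0\le m_V\le p(V)$ and $m_V$ does not depend on the signs. By (4) we have $\sum_Vp(V)^2\le\eta$, so this contribution has expected norm at most $\sqrt\eta$. Some outcome therefore satisfies the claim. ■

## 4 Compressing the Span of a Separator

This section is purely geometric. We are given unit vectors $\theta_i\in\mathbb R^n$ $(i\in N)$, a probability vector $p$ with $\sum_ip_i\theta_i=0$, and a set $Z\subseteq N$. Our goal is the following lemma.

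**Lemma 11** *For $0<\eta\le\frac1{100}$ there are $d\le C\eta^{-2}\ln(1/\eta)\ln(|Z|+2)$ and points $x_i=(a_i,u_i)\in\mathbb R^d\times\mathbb R_+$ $(i\in N)$ with*

(i) $u_z=0$ *for* $z\in Z$,

(ii) $\|x_i-x_j\|^2\le(1+\eta)\|\theta_i-\theta_j\|^2$ *for* $i,j\in N$,

(iii) $1-\eta\le\|x_i\|^2\le1+\eta$ *for* $i\in N$,

(iv) $\|\sum_ip_ia_i\|^2\le\eta$.

A random projection with one additional coordinate also underlies the terminal embeddings of Elkin, Filtser and Neiman [7]. The control of the projection on a convex hull in Obs. 12(i) is taken from Narayanan and Nelson [17]. Those constructions bound the distances to a prescribed set of terminals. We need upper bounds for all pairs, and we must also control the barycenter.

If $Z=\emptyset$, take $a_i=0$ and $u_i=1$. So assume $Z\neq\emptyset$. By merging nodes we may also assume that the $\theta_i$ are pairwise distinct. On $\mathcal L=\operatorname{span}\{\theta_z:z\in Z\}$ define the norm

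$$|x|_Z=\min\Big\{\sum_{z\in Z}|\alpha_z|:\ x=\sum_{z\in Z}\alpha_z\theta_z\Big\}\ \ge\ \|x\|.$$

**Observation 12 (Projection)** *For $0<\delta\le\frac13$ there are $d\le C\delta^{-2}\ln(|Z|+2)$ and $P\in\mathbb R^{d\times n}$ with the following properties. Put $q(x,y)=(Px)^T(Py)-x^Ty$ and $q(x)=q(x,x)$. Then for $x,y\in\mathcal L$ and $z,z'\in Z$,*

(i) $\big|\|Px\|-\|x\|\big|\le\delta|x|_Z$, *and hence* $q(x)\ge-2\delta\|x\|\,|x|_Z$,

(ii) $|q(\theta_z\pm\theta_{z'})|\le3\delta\|\theta_z\pm\theta_{z'}\|^2$,

(iii) $|q(x,y)|\le3\delta|x|_Z|y|_Z$.

**Proof.** Let $\Gamma$ be a $d\times n$ matrix and $g$ a vector in $\mathbb R^n$, both with independent standard normal entries. The matrix deviation inequality [23, Th. 9.1.1] states that for bounded $T\subset\mathbb R^n$,
$$\mathbb E\sup_{x\in T}\big|\|\Gamma x\|-\sqrt d\|x\|\big|\le C\,\mathbb E\sup_{x\in T}|g^Tx|.$$
Let $T$ be the convex hull of the normalizations of all nonzero vectors $\pm\theta_z\pm\theta_{z'}$, where $z=z'$ is allowed. These are at most $4|Z|^2$ unit vectors, so the right hand side is at most $C\sqrt{\ln(|Z|+2)}$. For a suitable $d$ within the stated bound, some $P=\Gamma/\sqrt d$ therefore satisfies $|\|Px\|-\|x\||\le\delta$ on $T$. This gives (i) and (ii). Polarization of (ii) gives $|q(\theta_z,\theta_{z'})|\le3\delta$, and (iii) follows by bilinearity. ■

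We will place each $z\in Z$ at $P\theta_z$ and obtain the other points by duality. To set up the Lagrangian, add a node $o$ with $\theta_o=0$ and $p_o=0$, and put $Z^o=Z\cup\{o\}$ and $F=N\setminus Z$. Suppose we are given multipliers $w_{ij}>0$ for all pairs $ij$ of nodes in $N\cup\{o\}$, and $\sigma_i>0$ for $i\in F$. Let $L$ be the principal submatrix on $F$ of the Laplacian with weights $w$, and let $D=\operatorname{diag}(\sigma)$. Up to and including Lemma 15 we assume

$$\sum_{ij}w_{ij}\|\theta_i-\theta_j\|^2\le1,\qquad\sum_{i\in F}\sigma_i\le1,\qquad L\succeq D.\tag{5}$$

For a family $x=(x_i)$ in any Euclidean space and $0\le t\le1$, put

$$\Phi_t(x)=\sum_{ij}w_{ij}\|x_i-x_j\|^2+\Big\|\sum_ip_ix_i\Big\|^2-t\sum_{i\in F}\sigma_i\|x_i\|^2 .$$

In the physical interpretation of [11], the last term comes from the centrifugal force. We fix the nodes of $Z^o$, increase this force gradually, and follow the equilibrium.

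For $t<1$ the matrix $A_t=L-tD\succeq(1-t)D$ is positive definite and has nonpositive offdiagonal entries. Therefore $A_t^{-1}$ is entrywise nonnegative. Let $p_F$ be the restriction of $p$ to $F$, and put $M_t=A_t+p_Fp_F^T$. Among all families in $\mathbb R^n$ with $x_z=\theta_z$ for $z\in Z^o$, the function $\Phi_t$ has a unique minimizer $x(t)$. It is determined by

$$\sum_{j\in F}(M_t)_{ij}\,x_j(t)=\sum_{z\in Z}(w_{iz}-p_ip_z)\theta_z\qquad(i\in F).\tag{6}$$

In particular $x_i(t)\in\mathcal L$. By linearity, the family $Px(t)$ minimizes $\Phi_t$ in $\mathbb R^d$ for the prescribed values $P\theta_z$. We will estimate

$$\Delta(t)=\Phi_t(Px(t))-\Phi_t(x(t))$$

in terms of the family $y(t)=(\sqrt{\sigma_i}\,x_i(t))_{i\in F}$. For families indexed by $F$ we write
$$\|y\|^2=\sum_i\|y_i\|^2,\qquad |y|_Z^2=\sum_i|y_i|_Z^2,\qquad q(y,\tilde y)=\sum_iq(y_i,\tilde y_i).$$
By the triangle and Cauchy–Schwarz inequalities, Obs. 12(i) and (iii) hold for such families as well. Matrices indexed by $F$ act on families by $(Ky)_i=\sum_jK_{ij}y_j$.

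**Observation 13 (Initial Position)** $|y(0)|_Z\le\frac32$ *and* $\Delta(0)\le6\delta$.

**Proof.** Let $W=(w_{iz})_{i\in F,z\in Z^o}$, and let $f$ minimize $\mathcal E(f)=\sum w_{ij}\|f_i-f_j\|^2$ subject to $f_z=\theta_z$ on $Z^o$. Then $f_i=\sum_z(L^{-1}W)_{iz}\theta_z$ for $i\in F$. The matrix $L^{-1}W$ is nonnegative with row sums one, so $|f_i|_Z\le1$. Hence $b=\sum_ip_if_i$ satisfies $|b|_Z\le1$.

The Schur complement of $L$ in the full Laplacian has zero row sums and nonpositive offdiagonal entries. So there are $c_{zz'}\ge0$, indexed by the pairs in $Z^o$ and depending only on $w$, with
$$\mathcal E(f)=\sum_{zz'}c_{zz'}\|\theta_z-\theta_{z'}\|^2\le\mathcal E(\theta)\le1.$$

Put $\kappa=p_F^TL^{-1}p_F$. Minimizing $\Phi_0$ over the difference $x-f$ gives

$$x_i(0)=f_i-\frac{(L^{-1}p_F)_i}{1+\kappa}\,b\quad(i\in F),\qquad\Phi_0(x(0))=\mathcal E(f)+\frac{\|b\|^2}{1+\kappa}.$$

Because $D\preceq L$, we have $\|D^{1/2}L^{-1}p_F\|^2\le\kappa$. Thus $|y(0)|_Z\le1+\sqrt\kappa/(1+\kappa)\le\frac32$. The same formulas hold for the prescribed values $P\theta_z$, so Obs. 12(ii,iii) yields
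$$\Delta(0)=\sum_{zz'} c_{zz'}\,q(\theta_z-\theta_{z'})+\frac{q(b)}{1+\kappa}\le3\delta+3\delta.\qquad■$$

**Observation 14 (Growth)** *For $0\le t<1$, with primes denoting derivatives in $t$,*

(i) $|y(t)|_Z\le3/(1-t)$, $\ |y'(t)|_Z\le6/(1-t)^2$, *and* $|y'(0)|_Z\le3$,

(ii) $\Delta'=-q(y)$, $\ \Delta''=-2q(y,y')$, *and* $\Delta'''=-6q(y')$,

(iii) $(\|y\|^2)'\ge0$ *and* $(\|y\|^2)''=6\|y'\|^2$.

**Proof.** Put $K_t=D^{1/2}M_t^{-1}D^{1/2}\succeq0$. Then $K_t'=K_t^2$. The right hand side of (6) does not depend on $t$, and $M_0=M_t+tD$. Consequently

$$y(t)=(I+tK_t)\,y(0),\qquad y'=K_ty,\qquad y''=2K_ty'.\tag{7}$$

The Sherman–Morrison formula gives $K_t=K^+-K^-$ with

$$K^+=D^{1/2}A_t^{-1}D^{1/2},\qquad K^-=\frac{D^{1/2}A_t^{-1}p_Fp_F^TA_t^{-1}D^{1/2}}{1+p_F^TA_t^{-1}p_F}.$$

Both matrices are entrywise nonnegative, and $0\preceq K^-\preceq K^+\preceq\frac1{1-t}I$. For any family $\tilde y$ in $\mathcal L$ we have $|(K_t\tilde y)_i|_Z\le\sum_j(K^++K^-)_{ij}|\tilde y_j|_Z$, and therefore
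$$|K_t\tilde y|_Z\le\frac2{1-t}|\tilde y|_Z.$$
Together with (7) and Obs. 13 this proves (i).

Since $x(t)$ and $Px(t)$ are both stationary for $\Phi_t$, only the explicit dependence on $t$ contributes to $\Delta'$. This gives $\Delta'=-q(y)$ and $\Delta''=-2q(y,y')$. By (7) and the symmetry of $K_t$ we have $q(y,y'')=2q(K_ty,y')=2q(y')$, which gives the formula for $\Delta'''$. The same computation with the standard inner product in place of $q$, together with $K_t\succeq0$, proves (iii). ■

The bounds in (i) blow up as $t$ approaches one. We therefore stop slightly earlier, or as soon as the free nodes have moved far out.

**Lemma 15** *Under (5) there is a $T\in[0,1)$ with $\Phi_1(Px(T))\le\Phi_1(\theta)+60\,\delta\sqrt{\ln(1/\delta)}$.*

**Proof.** Let $T$ be the largest $t\in[0,1-3\delta]$ with $\|y(t)\|\le2$. It exists by Obs. 13. If $T<1-3\delta$, then $\|y(T)\|=2$, and Obs. 12(i) and 14(i) give $\|Py(T)\|\ge2-3\delta/(1-T)\ge1$. In either case,
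$$(1-T)(1-\|Py(T)\|^2)\le3\delta.$$
By minimality of $x(T)$ and by (5), $\Phi_T(x(T))\le\Phi_T(\theta)\le\Phi_1(\theta)+1-T$. Hence

$$\Phi_1(Px(T))=\Phi_T(x(T))+\Delta(T)-(1-T)\|Py(T)\|^2\le\Phi_1(\theta)+\Delta(T)+3\delta.\tag{8}$$

It remains to bound $\Delta(T)$. Obs. 12–14 give

$$\Delta(0)\le6\delta,\qquad|\Delta'(0)|\le7\delta,\qquad\tfrac12|\Delta''(0)|\le14\delta,\qquad\Delta'''(t)\le\frac{72\,\delta\,\|y'(t)\|}{(1-t)^2}.$$

Taylor's formula for $\|y\|^2$ and Obs. 14(iii) show that
$$6\int_0^T(T-t)\|y'\|^2\,dt\le\|y(T)\|^2\le4.$$
Now apply Taylor's formula to $\Delta$. Since $0\le\frac{T-t}{1-t}\le1$, we may replace the square of this ratio by its square root and then use the Cauchy–Schwarz inequality:

$$\begin{aligned}
\Delta(T)&\le27\delta+36\delta\int_0^T\Big(\frac{T-t}{1-t}\Big)^2\|y'\|\,dt\\
&\le27\delta+36\delta\Big(\int_0^T(T-t)\|y'\|^2dt\Big)^{1/2}\Big(\int_0^T\frac{dt}{1-t}\Big)^{1/2}\\
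&\le27\delta+30\delta\sqrt{\ln(1/\delta)}.
\end{aligned}$$

As $\ln(1/\delta)\ge1$, the claim follows from (8). ■

**Proof of Lemma 11.** Take $d$ and $P$ from Obs. 12 for $\delta=\eta/(300\sqrt{\ln(1/\eta)})$. Then $\ln(1/\delta)\le3\ln(1/\eta)$, and so $60\delta\sqrt{\ln(1/\delta)}\le\eta/2$.

Call a family $x_i=(a_i,b_i)\in\mathbb R^d\times\mathbb R^k$, with $k$ arbitrary, *admissible* if $x_z=(P\theta_z,0)$ for $z\in Z^o$. Let $g(x)$ be the vector with the components

$$g_{ij}=\frac{\|x_i-x_j\|^2}{\|\theta_i-\theta_j\|^2}-1,\qquad g_i=1-\|x_i\|^2,\qquad g_*=\Big\|\sum_ip_ia_i\Big\|^2,$$

where $ij$ ranges over the pairs in $N\cup\{o\}$ and $i$ over $F$.

The set of vectors that dominate some $g(x)$ componentwise is convex. Indeed, for admissible families $x=(a,b)$ and $\tilde x=(\tilde a,\tilde b)$ and for $\alpha\in[0,1]$, the family

$$\big(\alpha a_i+(1-\alpha)\tilde a_i,\ \sqrt{\alpha(1-\alpha)}\,(a_i-\tilde a_i),\ \sqrt\alpha\,b_i,\ \sqrt{1-\alpha}\,\tilde b_i\big)$$

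is admissible. Its squared distances are the corresponding convex combinations of those of $x$ and $\tilde x$, and $g_*$ is convex in $a$.

Suppose that no admissible $x$ has all components of $g(x)$ smaller than $\eta$. By convex separation there is a probability vector $\lambda$ with $\lambda^Tg(x)\ge\eta$ for all admissible $x$. The average of the components of $g(x)$ is at least $-1$, because $g_i+g_{oi}=0$ and all other components are at least $-1$. After mixing $\lambda$ with a small multiple of the uniform distribution, we may thus assume that $\lambda$ is strictly positive and

$$\lambda^Tg(x)>\eta/2\qquad\text{for all admissible }x.\tag{9}$$

Put $w_{ij}=\lambda_{ij}/\|\theta_i-\theta_j\|^2$ and $\sigma_i=\lambda_i$. The first two conditions in (5) hold. Appending to $x$ a coordinate with values $u\in\mathbb R^F$ on $F$ and zero on $Z^o$ changes $\lambda^Tg(x)$ by $u^T(L-D)u$. So (9) forces $L\succeq D$, and Lemma 15 applies. The family $Px(T)$ is admissible. Since $\lambda_*\le1$ and $\sum p_i\theta_i=0$, it satisfies

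$$\lambda^Tg(Px(T))\le\Phi_1(Px(T))-\Phi_1(\theta)\le\eta/2,$$

which contradicts (9).

Hence some admissible family has all components of $g$ smaller than $\eta$. Replace $b_i$ by $u_i=\|b_i\|$. This is the collapsing operation of [11, Obs. 19]; it preserves norms and does not increase distances. Statements (i), (ii) and (iv) follow. The upper bound in (iii) comes from $g_{oi}$. The lower bound comes from $g_i$ for $i\in F$ and from Obs. 12(ii) for $i\in Z$. ■

## 5 The proof of Theorems 1 and 2

We keep the lengths of the vectors $v_i$ and change only their directions.

**Proof of Theorem 2.** If $\sum_is_i\|v_i\|=0$, put all nodes on one ray at their original distances from the origin. Otherwise define, for the nodes with $v_i\ne0$,

$$\theta_i=\frac{v_i}{\|v_i\|},\qquad p_i=\frac{s_i\|v_i\|}{\sum_js_j\|v_j\|},\qquad\ell_{ij}=\|\theta_i-\theta_j\|.$$

Then $\sum_i p_i\theta_i=0$. It suffices to find unit vectors $\xi_i\in\mathbb R^d$ for these nodes with

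$$\|\xi_i-\xi_j\|\le(1+\varepsilon)\ell_{ij}\ \text{ for all edges between them},\qquad\Big\|\sum_ip_i\xi_i\Big\|\le\sqrt\varepsilon.\tag{10}$$

Indeed, by (1) the theorem then holds with $v_i'=\|v_i\|\xi_i$, and with $v_i'=0$ where $v_i=0$. In proving (10) we may delete the nodes with $v_i=0$ and contract the edges with $\ell_{ij}=0$, adding up the weights $p_i$. The resulting graph, again called $G$, has positive edge lengths. Its Hadwiger number is at most the Hadwiger number $h$ of the original graph.

Put $\eta=\varepsilon/50$, and take $Z$ and $S=B(Z,\eta)$ from Lemma 9 with $R=c_1\pi h\eta^{-3/2}$. The size of $Z$ is bounded by a fixed polynomial in $h/\eta$. Apply Lemma 11 to this $Z$. It yields points $(a_i,u_i)\in\mathbb R^{d'}\times\mathbb R_+$ with $d'+2\le d$, provided the constant in (3) is large enough.

Each $i\in S$ is joined to some $z\in Z$ by a path of length at most $\eta$. So $\|\theta_i-\theta_z\|\le\eta$, and Lemma 11(i,ii) gives $u_i\le2\eta$. Thus
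$$\bar u_i=\max\{u_i-2\eta,0\}$$
vanishes on $S$, and it lies in $[0,1]$ by Lemma 11(iii). Choose angles $\varphi_i$ for $\bar u$ by Obs. 10, and set

$$\hat x_i=(a_i,\ \bar u_i\cos\varphi_i,\ \bar u_i\sin\varphi_i)\in\mathbb R^{d'+2}.$$

For an edge $ij$, either $\bar u_i\bar u_j=0$ or the edge belongs to $G-S$. Hence (1) and Lemma 11(ii) give

$$\|\hat x_i-\hat x_j\|^2\le\|a_i-a_j\|^2+(u_i-u_j)^2+\bar u_i\bar u_j(\varphi_i-\varphi_j)^2\le(1+2\eta)\ell_{ij}^2 .$$

Moreover, $|\|\hat x_i\|-1|\le3\eta$. Put $\xi_i=\hat x_i/\|\hat x_i\|$. By (1) again,

$$\|\xi_i-\xi_j\|\le\frac{\sqrt{1+2\eta}}{1-3\eta}\,\ell_{ij}\le(1+5\eta)\ell_{ij}.$$

Finally, Lemma 11(iv) and Obs. 10 give

$$\Big\|\sum_ip_i\xi_i\Big\|\le3\eta+\sqrt\eta+(\eta+\sqrt\eta)\le3\sqrt\eta.$$

This proves (10). ■

**Proof of Theorem 1.** Apply Th. 2 with $\varepsilon/3$ to an optimal embedding $v$, and let $\bar v=\sum_i s_iv'_i/\sum_i s_i$. The points $(v_i'-\bar v)/(1+\varepsilon/3)$ are feasible for (2). By Th. 2(i,iii) and the Cauchy–Schwarz inequality,

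$$\sum_is_i\|v'_i-\bar v\|^2=\sum_is_i\|v_i\|^2-\frac{\|\sum_is_iv_i'\|^2}{\sum_is_i}\ge\Big(1-\frac\varepsilon3\Big)\operatorname{opt}.$$

It remains to note that $(1-\varepsilon/3)(1+\varepsilon/3)^{-2}\ge1-\varepsilon$. ■

## 6 The proof of the Lower Bound Theorem 3

The graph will join random unit vectors that are slightly positively correlated. Graphs sampled from a sphere are a standard source of gaps for semidefinite programs, see Feige and Schechtman [9]. The covering in two steps in Obs. 17 follows Alon and Klartag [3].

We use Hoeffding's inequality, and the fact that for $0<\beta\le1$ the unit ball of $\mathbb R^d$ contains a $\beta$-net of size at most $(3/\beta)^d$. We also use two Gaussian inequalities [16, Ch. 3].

**(S)** *Slepian's lemma.* If centered Gaussian vectors $X,Y$ satisfy $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\Pr[\max X_i\le u]\le\Pr[\max Y_i\le u]$ for all $u$.

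**(D)** *The dual Sudakov inequality,* in the following special case. If $z_1,\dots,z_k$ lie in the unit ball of $\mathbb R^d$, then a Euclidean ball of radius $\beta$ is covered by at most $\exp(C\beta^2\varepsilon^{-2}\ln(2k))$ translates of $\{v:\max_j|z_j^Tv|\le\varepsilon\}$.

Fix $\varepsilon$ and $h$ as in the theorem, and put

$$\rho=40\varepsilon,\qquad m=\Big\lfloor\frac{\ln h}{13\rho^2}\Big\rfloor,\qquad b=\rho^2m,$$
$$r=\lceil e^{10b}\rceil,\qquad k=2\lceil mr\varepsilon^{-2}\rceil,\qquad\nu=k\lceil3m\varepsilon^{-3}\rceil.$$

The hypotheses give $b\ge\frac1{14}\ln h\ge10\ln(1/\varepsilon)$ and $m\ge625b$. Using $1/\varepsilon\le e^{b/10}$ we obtain

$$k\le e^{11b},\qquad\nu\le e^{12b},\qquad2\nu+1\le e^{13b}\le h.\tag{11}$$

Let $\mathcal Q=\{\pm m^{-1/2}\}^m$. Call a subset of $\mathcal Q$ *spread* if the inner products of its distinct elements are at most $\frac12$. Call a list of vectors *symmetric* if it consists of pairs $x,-x$.

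**Observation 16** *There is a symmetric list of unit vectors $y_1,\dots,y_k\in\mathbb R^m$ such that, for every spread set $\{x_1,\dots,x_r\}$, at most $2\varepsilon k$ indices $j$ satisfy $\max_ix_i^Ty_j<\rho$.*

**Proof.** Fix a spread set of size $r$. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $g_0,\dots,g_r$ be independent standard normal variables. Apply (S) to $X_i=x_i^Tg$ and $Y_i=(g_0+g_i)/\sqrt2$. Since $3/\sqrt2>2$ and $\Pr[g_1>4\sqrt b]\ge e^{-9b}$ for $b\ge4$, we get

$$\Pr[\max_i x_i^Tg\le2\sqrt b]\le\Pr[g_0\le-\sqrt b]+\Pr[\max_{i\ge1}g_i\le4\sqrt b]\le e^{-b/2}+\exp(-e^b).$$

Also $\Pr[\|g\|>2\sqrt m]\le e^{-m/2}$. So $y=g/\|g\|$ satisfies $\max_ix_i^Ty<\rho$ with probability at most $3e^{-b/2}\le\varepsilon$.

Take $k/2$ independent copies of $y$ together with their negatives. By Hoeffding's inequality the claim fails for the fixed set with probability at most $e^{-\varepsilon^2k}<2^{-mr}$. There are at most $2^{mr}$ spread sets of size $r$. ■

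Fix such a list. For a tuple $z=(z_1,\dots,z_k)$ of points in the unit ball of $\mathbb R^d$, call $x\in\mathcal Q$ *exceptional for $z$* if the unit ball contains a point $v$, a *witness*, such that

- $\|v-z_j\|^2\le1+3\varepsilon$ for all $j$ with $x^Ty_j\ge\rho$, and
- $\|v-z_j\|^2>1+8\varepsilon$ for more than $2\varepsilon k$ indices $j$.

**Observation 17** *There is an absolute constant $0<c_2\le1$ such that for $d\le c_2m$ and every $z$, at most a fraction $\varepsilon$ of $\mathcal Q$ is exceptional for $z$.*

**Proof.** By (11) we have $\varepsilon^{-2}\ln(2k)\le Cm$. Choose an absolute constant $0<\beta\le1$ for which the bound in (D) is at most $e^{m/48}$. Then choose $c_2$ so that $(3/\beta)^d\le e^{m/48}$ for $d\le c_2m$.

Cover the unit ball by $(3/\beta)^d$ or fewer balls of radius $\beta$, and cover each of these as in (D). Subdivide further according to the value of $\|v\|^2$, using $\lceil1/\varepsilon\rceil\le e^{m/48}$ intervals of length $\varepsilon$. This covers the unit ball by at most $e^{m/16}$ cells. On each cell, each of the functions
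$$\|v-z_j\|^2=\|v\|^2-2z_j^Tv+\|z_j\|^2$$
varies by at most $5\varepsilon$.

Consider the exceptional points that have a witness in a given cell. If they contained a spread set of size $r$, then by Obs. 16 every point $v$ of the cell would satisfy $\|v-z_j\|^2\le1+8\varepsilon$ for all but at most $2\varepsilon k$ indices. The cell would then contain no witness. So a maximal spread subset of these points has fewer than $r$ elements, and each of the points has inner product greater than $\frac12$ with one of those elements. By Hoeffding's inequality the points form a fraction at most $re^{-m/8}$ of $\mathcal Q$. Summing over the cells gives at most $re^{-m/16}\le\varepsilon$. ■

**Proof of Theorem 3.** Since $m\ge c\,\varepsilon^{-2}\ln h$ and $\operatorname{opt}_d$ is nondecreasing in $d$, it suffices to treat $d=\lfloor c_2m\rfloor$. Let $\mathcal N$ be an $\varepsilon$-net in the unit ball of $\mathbb R^d$ with $|\mathcal N|\le(3/\varepsilon)^d$.

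Draw $\nu/2$ independent uniform points from $\mathcal Q$ and add their negatives. For a fixed $z\in\mathcal N^k$, Obs. 17 and Hoeffding's inequality show that more than $2\varepsilon\nu$ of these points are exceptional with probability at most $e^{-\varepsilon^2\nu}<(3/\varepsilon)^{-dk}$. So there is a symmetric list $x_1,\dots,x_\nu\in\mathcal Q$ that contains at most $2\varepsilon\nu$ exceptional points for every $z\in\mathcal N^k$.

The graph $H$ has three kinds of nodes:

- a set $A$ with one node for each $x_i$;
- a set $B$ with $\nu/k$ copies of each $y_j$;
- a node $o$ adjacent to all other nodes.

The node of $x_i$ is adjacent to the copies of $y_j$ if $x_i^Ty_j\ge\rho$, and there are no further edges. The graph is connected, and by (11) it has at most $h$ nodes. Placing $o$ at the origin and every other node at its vector divided by $\sqrt{2(1-\rho)}$ is feasible. Hence

$$\operatorname{opt}\ge\frac{\nu}{1-\rho}\ge(1+40\varepsilon)\nu.\tag{12}$$

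Now take a feasible embedding $v$ in $\mathbb R^d$ and translate it so that $v_o=0$. All points then lie in the unit ball. Let $c_A$ and $c_B$ be the barycenters of $A$ and $B$, and let $\bar c=(c_A+c_B)/2$. The barycenter minimizes the sum of squared distances, so the objective value is at most

$$\begin{aligned}
1+\sum_{i\in A\cup B}\|v_i-\bar c\|^2&=1+\sum_{i\in A}\|v_i-c_A\|^2+\sum_{j\in B}\|v_j-c_B\|^2+\frac\nu2\|c_A-c_B\|^2\\
&\le1+\frac1\nu\sum_{i\in A,\,j\in B}\|v_i-v_j\|^2 .
\end{aligned}$$

Among the copies of each $y_j$, select one that contributes most to the last sum, and round its position to a point $z_j\in\mathcal N$ at distance at most $\varepsilon$. Rounding changes each squared distance by at most $4\varepsilon$. The objective value is therefore at most

$$1+4\varepsilon\nu+\sum_{i\in A}\frac1k\sum_{j=1}^k\|v_i-z_j\|^2 .$$

By feasibility, $\|v_i-z_j\|^2\le(1+\varepsilon)^2\le1+3\varepsilon$ whenever $x_i^Ty_j\ge\rho$. So if $x_i$ is not exceptional for $z$, at most $2\varepsilon k$ of the terms $\|v_i-z_j\|^2$ exceed $1+8\varepsilon$. Altogether at most a fraction $4\varepsilon$ of all terms exceeds $1+8\varepsilon$, and no term exceeds $4$. With $\varepsilon\nu\ge1$ and (12) we conclude

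$$\operatorname{opt}_d\le1+(1+28\varepsilon)\nu\le(1+29\varepsilon)\nu<(1-\varepsilon)(1+40\varepsilon)\nu\le(1-\varepsilon)\operatorname{opt}.\qquad■$$
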